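\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\F{\mathcal{F}}
\renewcommand\O{\mathsf{O}}
\DeclareMathOperator{\tr}{tr}

\title{A subexponential bound for the collision-free\\ beltway problem over orthogonal groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The beltway problem over orthogonal groups asks for the $k$-sparse signals on $\R^n$ that have a prescribed autocorrelation over $\O(n)$. For collision-free supports, Bendory, Edidin and Mickelin bounded the number of solutions by a product of factorials. This product is at least exponential in $k$ once two support points have the same magnitude, and it is $\exp(\Theta(k^2\log k))$ on a sphere. We prove that in every fixed dimension there are at most $\exp(C_nk^{1-c_n})$ solutions, where $c_n>0$, with no genericity assumption. The number of solutions is also bounded in terms of $n$ and the largest number of support points of equal magnitude. The same subexponential bound holds for the number of non-congruent $k$-point sets in $\R^n$ with $\binom k2$ prescribed distinct distances. Finally, we construct binary signals showing that the bound fails when collisions are allowed, and that it cannot be replaced by a polynomial whose degree is independent of~$n$.
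\end{abstract}

\section{Introduction}\label{sec:intro}

In the beltway problem, one is given the unlabeled distances between $k$ points on a circle and must find the points. The answer need not be unique up to rotation and reflection, and a basic question is how many answers there can be. Skiena, Smith and Lemke proved that there are at most $\frac12k^{k-2}$, and they also studied the question in higher dimensions~\cite{SSL,LSS}. Motivated by sparse models in cryo-electron microscopy~\cite{BKKMS}, Bendory, Edidin and Mickelin~\cite{BEM} introduced a version in which $k$ weighted points of $\R^n$ are to be recovered from their second moment over $\O(n)$. This paper concerns the number of solutions of that problem in the worst case.

\paragraph{Existing bounds}
A support is collision-free if no orthogonal map carries one of its pairs to another. Suppose that a collision-free support has $k\ge3$ points and $q$ distinct magnitudes, with multiplicities $r_1,\dots,r_q$. The main theorem of~\cite{BEM} bounds the number of solutions, up to orthogonal maps and a global sign, by
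\begin{equation}\label{eq:old}
\prod_{r_p\ge2}\frac{\binom{r_p}{2}!}{r_p!}\ \prod_{a<b}(r_ar_b)!.
\end{equation}
This expression counts rearrangements of a Gram matrix and does not involve $n$. The authors of~\cite{BEM} remark that they know no way to improve it, uniformly over collision-free signals, using the rank and positivity of the Gram matrix. Trilateration, which locates each point by its distances to a fixed simplex, uses the rank and gives $\exp(O_n(k\log k))$. We are not aware of a better published bound in general dimension.

\paragraph{Generic uniqueness}
Much more is known for generic signals. Boutin and Kemper~\cite{BK} showed that $k\ge n+2$ generic points of $\R^n$ are determined by their unlabeled distances; see~\cite{GTT} for incomplete data. Edidin and Suresh~\cite{ES} proved that for $k>n\ge2$ the second moment determines a generic binary signal, even if its support is constrained to a sphere. This settled a conjecture of~\cite{BEM}. These theorems do not bound the number of solutions for the exceptional configurations, which include collision-free ones.

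\paragraph{Main contributions}
We show that \emph{every} collision-free instance has at most $\exp(C_nk^{1-c_n})$ solutions. For large $k$ this improves~\eqref{eq:old} for every choice of multiplicities except $r_1=\dots=r_q=1$, where~\eqref{eq:old} already gives uniqueness. Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:binary} gives lower bounds for binary signals.

The proof first confines the solutions to sets of slightly more than $k$ points. This step uses hypergraph containers~\cite{BMS,ST}, in the spirit of the enumeration of Sidon sets in~\cite{KLRS,ST}. We then study the covariance matrix of a random solution inside one such set, using the conditioning argument of Montanari~\cite{Mon} and Raghavendra and Tan~\cite{RT}. If there were too many solutions, the covariance would produce two congruent, distinct pairs inside a single solution, which is a collision.

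\section{The beltway problem over orthogonal groups}\label{sec:problem}

We use the formulation of~\cite{BEM}. A \emph{$k$-sparse $\delta$-function} on $\R^n$ is a signed measure
\begin{equation}\label{eq:delta}
x=\sum_{i=1}^kw_i\delta_{t_i}
\end{equation}
with distinct points $t_i$ and non-zero real weights $w_i$. It is \emph{binary} if all the weights equal one. Let $\mu_{s,t}$ be the image of the Haar probability measure of $\O(n)$ under $g\mapsto(gs,gt)$. The \emph{second moment}, or autocorrelation, of $x$ is
\[
m_2(x)=\sum_{i,j=1}^kw_iw_j\,\mu_{t_i,t_j}.
\]
The problem is to recover the $\O(n)$-orbit of $x$ from $k$ and $m_2(x)$.

\begin{definition}
The \emph{type} of a pair $\{s,t\}$ of distinct points consists of the multiset $\{\|s\|,\|t\|\}$ and the number $s\cdot t$. A finite set is \emph{collision-free} if its pairs have distinct types.
\end{definition}

Two pairs have the same type exactly when they lie in the same $\O(n)$-orbit. The following variant of~\cite[Proposition~4.1]{BEM} allows us to disregard the weights.

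\begin{proposition}\label{prop:types}
Let $k\ge3$ and let $x$ as in~\eqref{eq:delta} have collision-free support. Let $\mathcal S(x)$ be the family of $k$-point sets having the same set of types as the support of $x$. If $y$ is $k$-sparse and $m_2(y)=m_2(x)$, then the support of $y$ belongs to $\mathcal S(x)$ and determines $y$ up to sign.
\end{proposition}

\begin{proof}
Write $y=\sum w'_i\delta_{s_i}$. The mass that $m_2(y)$ gives to the ordered pairs of a given type is $2\sum w_i'w_j'$, summed over the pairs $\{s_i,s_j\}$ of that type. This mass is non-zero for each of the $\binom k2$ types of $x$. Hence each of these types occurs exactly once in the support of $y$, and no other type occurs. Given the support, we therefore know $w_i'w_j'$ for all $i\ne j$. As $k\ge3$, these products determine the weights up to a common sign.
\end{proof}

\section{Main result}\label{sec:main}

Let $z_1,\dots,z_q$ be the distinct magnitudes in the support of $x$, let $r_p$ be the number of support points of magnitude $z_p$, and put $r=\max_pr_p$.

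\begin{theorem}\label{thm:main}
For every $n\ge2$ there are constants $C_n>0$ and $c_n\in(0,1)$ with the following property. Let $k\ge3$ and let $x$ be a $k$-sparse $\delta$-function on $\R^n$ with collision-free support. Then the number of $\O(n)$-orbits of $k$-sparse $\delta$-functions with second moment $m_2(x)$ is at most
\begin{equation}\label{eq:new}
\exp\bigl(C_n\kappa^{1-c_n}\bigr),\qquad\text{where}\quad\kappa=\min\left\{k,\ r\binom{n+r}{n}\right\}.
\end{equation}
\end{theorem}

For comparison, \eqref{eq:old} is at least $2^{k-3}$ whenever $r\ge2$. Indeed, a magnitude of multiplicity $r$ contributes $\binom r2!/r!\ge2^{r-3}$, and each other magnitude contributes at least $(rr_p)!/r_p!\ge2^{r_p}$. The bound~\eqref{eq:new} is always subexponential in $k$, and it is bounded independently of $k$ when $n$ and $r$ are fixed.

We deduce Theorem~\ref{thm:main} from a statement about unlabeled distances. Let $D$ be a set of $\binom k2$ distinct positive numbers. A \emph{realization} of $D$ is a $k$-point subset of $\R^n$ whose set of pairwise distances is $D$. Each element of $D$ then occurs exactly once as a distance.

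\begin{theorem}\label{thm:euclid}
For every $n\ge2$ there are constants $C_n>0$ and $c_n\in(0,1)$ such that any set of $\binom k2$ distinct positive numbers has at most $\exp(C_nk^{1-c_n})$ pairwise non-congruent realizations in $\R^n$.
\end{theorem}

For $n=2$, either theorem replaces $\frac12k^{k-2}$ by $\exp(O(k^{1-c_2}))$ in the classical beltway problem with distinct distances. The constants are effective, but the saving is small: the proof gives $c_n\ge\exp(-n^{O(n)})$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We assume Theorem~\ref{thm:euclid}. By Proposition~\ref{prop:types} it suffices to count the orbits in $\mathcal S=\mathcal S(x)$, since a factor of two can be absorbed in $C_n$. The types determine the multiplicities of the magnitudes. Thus each $S\in\mathcal S$ is a union of shells $S_1,\dots,S_q$, where $S_p$ consists of $r_p$ points of magnitude $z_p$.

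We first discard most of the shells. Consider the symmetric tensors
\[
T_p(S)=\sum_{t\in S_p}(1,t)^{\otimes r},
\]
which lie in a space of dimension $\binom{n+r}{n}$. The tensor $T_p(S)$ determines $\sum_{t\in S_p}(t\cdot v)^\ell$ for all $v\in\R^n$ and $\ell\le r$. By Newton's identities it determines the polynomial $\prod_{t\in S_p}(u-t\cdot v)$ in $(u,v)$, and hence the set $S_p$. The inner products
\[
\langle T_a(S),T_b(S)\rangle=\sum_{s\in S_a,\ t\in S_b}(1+s\cdot t)^r
\]
are the same for all $S\in\mathcal S$, and so are the linear relations among $T_1(S),\dots,T_q(S)$. Hence there is an index set $I$ of size at most $\binom{n+r}n$ such that every $T_p(S)$ is a fixed linear combination of those with index in $I$. It follows that $S_I=\bigcup_{p\in I}S_p$ determines $S$, and that the orbit of $S_I$ determines the orbit of $S$.

The sets $S_I$ are collision-free, have at most $\kappa$ points, and share their magnitudes and types. If they have at most two points, they form one orbit. It therefore remains to bound the number of orbits in $\mathcal S$ by $\exp(C_nk^{1-c_n})$ for $k\ge3$.

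For positive numbers $\lambda_1,\dots,\lambda_q$, put $\Lambda S=\bigcup_p\lambda_pS_p$. A pair of type $(\{z_a,z_b\},\sigma)$ is sent to a pair at squared distance
\[
z_a^2\lambda_a^2+z_b^2\lambda_b^2-2\sigma\lambda_a\lambda_b.
\]
These $\binom k2$ polynomials in $\lambda$ are non-zero and distinct. Indeed, if no $z_p$ vanishes, then the variables that occur identify $\{a,b\}$ (for $a=b$ we have $\sigma<z_a^2$), and the coefficients then identify $\sigma$. If some $z_p$ vanishes, then the collision-free condition forces $r=1$, and the variables that occur already identify the pair.

Fix $\lambda$ at which these polynomials take distinct non-zero values. All the sets $\Lambda S$ then realize the same set of $\binom k2$ distinct distances. A congruence between $\Lambda S$ and $\Lambda S'$ induces a bijection $\pi\colon S\to S'$ that preserves types. In particular $\|s\|^2+\|t\|^2=\|\pi s\|^2+\|\pi t\|^2$ for all $s\neq t$, so $\pi$ preserves magnitudes because $k\ge3$. Thus $\pi$ preserves the Gram matrix, and $S$ and $S'$ lie in one orbit. Theorem~\ref{thm:euclid} completes the proof. \qed

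\subsection{Proof of Theorem~\ref{thm:euclid}}

Fix $n$ and a set $D$ of $\binom k2$ positive numbers. From now on, ``$k$ is large'' means that $k$ exceeds a threshold depending only on $n$ and the parameter $\eta$ below. The theorem follows from two propositions.

\begin{proposition}\label{prop:cover}
Let $0<\eta\le10^{-3}$ and let $k$ be large. There are at most $\exp(k^{1-\eta6^{-n}})$ subsets of $\R^n$, each of size at most $2k^{1+\eta}$, such that every realization of $D$ is congruent to a subset of one of them.
\end{proposition}

\begin{proposition}\label{prop:inside}
There is $\eta=\eta(n)$, with $\exp(-n^{O(n)})\le\eta\le10^{-3}$, such that for large $k$ every subset of $\R^n$ of size at most $2k^{1+\eta}$ contains at most $\exp(k^{1-\eta})$ realizations of $D$.
\end{proposition}

Put $c_n=\eta(n)6^{-n}$. For large $k$ the two propositions give at most $\exp(2k^{1-c_n})$ congruence classes. For the remaining values of $k$ there are at most $\binom k2!$ classes, which we absorb in $C_n$. \qed

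\subsection{Proof of Proposition~\ref{prop:cover}}

For a hypergraph, let $\Delta_\ell$ be the largest number of edges that contain $\ell$ given distinct vertices. A set of vertices is \emph{independent} if it contains no edge. We use the container lemma of Balogh, Morris and Samotij in the following form, which is immediate from the statement in~\cite[Section~3]{BMSsurvey}.

\begin{lemma}\label{lem:container}
Consider an $s$-uniform hypergraph with $M$ vertices and $e\ge1$ edges. Suppose that the positive integers $m,m'$ satisfy $\Delta_\ell\le(m/M)^{\ell-1}e/m'$ for $1\le\ell\le s$. Then there are at most $(M+1)^{(s-1)m}$ vertex sets, each of size at most $M-2^{-s(s+1)}m'$, such that every independent set lies in one of them.
\end{lemma}

Call a set \emph{admissible} if its pairwise distances are distinct and belong to $D$. Every subset of a realization is admissible.

\begin{lemma}\label{lem:step}
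There are absolute constants $\nu,\theta_0>0$ with the following property. Let $k^{-1/3}\le\theta\le\theta_0$, and let $X\subset\R^n$ have $M\ge2k/\theta$ points. Suppose that the perpendicular bisector of any two points of $X$ contains at most $\theta^2M$ points of $X$. Then there are at most $M^{O(\theta k)}$ subsets of $X$, each of size at most $(1-\nu)M$, such that every admissible subset of $X$ lies in one of them.
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute. Put
\[
\tau=\theta k/M,\qquad t=\lfloor\theta M/k\rfloor,\qquad u=\lfloor M^2/(20k^2)\rfloor.
\]
Then $t\ge2$, and $u\ge4t$ if $\theta_0$ is small. We construct an $s$-uniform hypergraph on $X$, with $s\in\{2,3,4\}$ and $e\geq 1$ edges, in which admissible sets are independent and
\begin{equation}\label{eq:degrees}
\Delta_\ell=O(\tau^{\ell-1}e/M),\qquad1\le\ell\le s.
\end{equation}
Lemma~\ref{lem:container} then applies with $m=\lceil\theta k\rceil$ and $m'=\Theta(M)$, and gives the result.

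Call a sphere \emph{rich} if its center is in $X$ and it contains at least $t$ points of $X$. Call a pair in $X$ rich if one of its points lies on a rich sphere centered at the other. Since $\binom M2\ge3M^2/10$, one of the following cases occurs.

\emph{Case 1: at least $M^2/10$ pairs have length outside $D$.} Take these pairs as edges. Then $\Delta_1\le M$ and $\Delta_2=1\le\tau M$, so~\eqref{eq:degrees} holds.

\emph{Case 2: at least $M^2/10$ pairs are rich.} Partition the points of $X$ on each rich sphere into blocks of size between $t$ and $2t$. An edge consists of two points of a block together with the center of its sphere. Then $e\ge M^2(t-1)/60$, and
\[
\Delta_1\le4Mt,\qquad\Delta_2\le4t+\theta^2M,\qquad\Delta_3=1.
\]
For $\Delta_2$, note that either one of the two given points is the center, or the center lies on their bisector. Since $\tau Mt=\theta kt=\Theta(\theta^2M)$ and $\tau^2Mt=\Theta(\theta^3k)$, these bounds imply~\eqref{eq:degrees}.

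\emph{Case 3: at least $M^2/10$ pairs have length in $D$ and are not rich.} Group these pairs by length. Each point lies in fewer than $t$ pairs of any one group. Discard the groups with fewer than $u$ pairs, losing at most $|D|u\le M^2/40$ pairs. Partition each remaining group into blocks of size between $u$ and $2u$. An edge is the union of two disjoint pairs from the same block. Each pair is disjoint from at least $u-2t\ge u/2$ pairs of its block, so $e$ is at least a constant times $M^2u$. Moreover,
\[
\Delta_1\le2Mu,\qquad\Delta_2\le2u+Mt,\qquad\Delta_3\le3t,\qquad\Delta_4=1.
\]
Indeed, two given points either form one of the two pairs, or there are at most $M$ choices for the partner of the first and then at most $t$ for the partner of the second. Among three given points, two must form a pair, which leaves at most $t$ partners for the third. Since
\[
\tau Mu=\theta ku=\Theta(Mt),\qquad\tau^2Mu=\Theta(\theta kt),\qquad\tau^3Mu=\Theta(\theta^3k),
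\]
we again obtain~\eqref{eq:degrees}.
\end{proof}

We now prove the proposition, starting with trilateration. Every realization contains a simplex with at most $n+1$ vertices that spans its affine hull. Up to congruence there are $k^{O_n(1)}$ simplices with edge lengths in $D$; fix a representative of each. A point in the affine hull of a simplex is determined by its distances to the vertices, and in a realization these belong to $D\cup\{0\}$. Hence there is a set $\Omega_0$ of size $k^{O_n(1)}$ that contains a congruent copy of every realization.

Put $\rho_j=k^{-\eta5^{-j}}$ for $0\le j\le n$, so that $\rho_{j-1}=\rho_j^5$. Let $\Omega\subset\Omega_0$ have more than $2k^{1+\eta}$ points. Let $j$ be the smallest integer for which some affine subspace $F$ of dimension $j$ contains at least $\rho_j|\Omega|$ points of $\Omega$. Then $1\le j\le n$. Put $X=\Omega\cap F$ and $\theta=\rho_j^2$.

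The bisector of two points of $X$ meets $F$ in a subspace of dimension $j-1$. It therefore contains at most $\rho_j^5|\Omega|\le\theta^2|X|$ points of $X$. Also $|X|\ge2k\rho_j/\rho_0\ge2k/\theta$, and $k^{-1/3}\le\theta\le\theta_0$ for large $k$. Apply Lemma~\ref{lem:step} and add $\Omega\setminus X$ to each of the resulting sets. We find that every realization in $\Omega$ lies in one of at most
\[
\exp\bigl(O_n(\rho_j^2k\log k)\bigr)\le\exp(R\nu\rho_j)
\]
subsets of $\Omega$ of size at most $(1-\nu\rho_j)|\Omega|$. Here $R=O_n(\rho_nk\log k)$ is independent of $\Omega$ and $j$.

Since $e^{R\nu\rho_j}(1-\nu\rho_j)^R\le1$, induction on $|\Omega|$ shows that for every non-empty $\Omega\subset\Omega_0$ there are at most $|\Omega|^R$ sets of size at most $2k^{1+\eta}$ such that each realization in $\Omega$ lies in one of them. Finally, for large $k$,
\[
R\log|\Omega_0|=O_n\bigl(k^{1-\eta5^{-n}}\log^2k\bigr)\le k^{1-\eta6^{-n}}.
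\]
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:inside}}

Let $0<\eta\le10^{-3}$; its value is chosen at the end. Suppose for a contradiction that $k$ is large and that a set $\Omega$ of size $N\le2k^{1+\eta}$ contains more than $\exp(k^{1-\eta})$ realizations. Put $K=k^{5\eta}$, so that $k\le N\le Kk$.

For $d\in D$, let $A_d$ be the $\Omega\times\Omega$ matrix whose $(a,b)$ entry is $1$ if $\|a-b\|=d$ and $0$ otherwise. For a realization $Y\subset\Omega$, write $\xi\in\{0,1\}^\Omega$ for its indicator vector. We denote the Frobenius norm by $\|\cdot\|_F$.

\begin{lemma}\label{lem:cov}
There is a family $\F$ of realizations in $\Omega$ such that, for $Y$ uniform in $\F$, the covariance matrix $\Sigma$ of $\xi$ has the following properties.
\begin{enumerate}
\item[(i)] $\|\Sigma\|_F^2\le Kk$.
\item[(ii)] At least $k/K$ points $a\in\Omega$ satisfy $\Sigma_{aa}\ge1/K$.
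\item[(iii)] For all but at most $k^{2-1/200}$ values $d\in D$, every entry of $\Sigma A_d\Sigma$ has absolute value at most $k^{-1/200}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a counting identity.} Put $h=N^{1/100}$. Let $D_0$ consist of the $d\in D$ attained by at most $h$ ordered pairs in $\Omega$, so that $|D\setminus D_0|\le N^2/h$. For $a\in\Omega$, let
\[
\mathcal L_a=\{(b,a',b')\in\Omega^3:\ \|a-b\|=\|a'-b'\|\in D_0\}.
\]
This set has at most $hN$ elements and is symmetric in $a'$ and $b'$. Let $B_a$ be the set of points that occur as $a'$ in more than $Nh^{-20}$ of its triples. Then $|B_a|\le h^{21}$. For a realization $Y\subset\Omega$ and $a,a'\in\Omega$, define
\begin{align*}
\alpha_a&=\#\{b\in Y:\ \|a-b\|\in D_0\},\\
\beta_a&=\#\{(b,a',b')\in\mathcal L_a\cap Y^3:\ a',b'\notin B_a\},\\
J_{aa'}&=\#\{(b,b')\in Y^2:\ (b,a',b')\in\mathcal L_a\}.
\end{align*}
Each $d\in D_0$ is attained by exactly two ordered pairs in $Y$, so $|\mathcal L_a\cap Y^3|=2\alpha_a$. At most $h|B_a|^2\le h^{43}$ triples in $\mathcal L_a$ have both $a'$ and $b'$ in $B_a$. By inclusion--exclusion,
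\begin{equation}\label{eq:identity}
2\alpha_a=\beta_a+2\sum_{a'\in B_a}J_{aa'}\xi_{a'}+O(h^{43}).
\end{equation}

\emph{Step 2: making the counts nearly constant.} Each of $\alpha_a,\beta_a,J_{aa'}$ counts the tuples with all entries in $Y$, from a fixed collection of tuples of length at most three. Suppose that such a collection has at most $e$ tuples, and that each point occurs in at most $\Delta$ of them. Let $Z\subset\Omega$ contain each point independently with probability $1/h$. We estimate the count by summing $h^j$ over the tuples with all entries in $Y\cap Z$, where $j$ is the number of distinct entries of the tuple.

For fixed $Y$ this estimate is unbiased. Adding or removing a point of $Z$ that occurs in $i$ tuples changes it by at most $h^3i$, and the squares of these bounds sum to at most $3h^6e\Delta$. By the bounded differences inequality~\cite{McD}, the error exceeds $h^3\sqrt{3e\Delta}\log N$ with probability at most $2\exp(-2\log^2N)$. We may take $e=hN$ in all cases, $\Delta=2h$ for $\alpha_a$ and $J_{aa'}$, and $\Delta=3Nh^{-20}$ for $\beta_a$.

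There are only $O(N^2)$ counts. Hence we can fix $Z$, with $|Z|\le2N/h$, so that all the error bounds hold simultaneously for at least half of the realizations in $\Omega$. Among these realizations take a largest class $\F_1$ on which $Y\cap Z$ is constant. As $N/h=o(k^{1-\eta})$, we have
\[
H:=\log|\F_1|\ge k^{1-\eta}/2.
\]
The estimates are constant on $\F_1$. Therefore, on $\F_1$,
\begin{equation}\label{eq:osc}
\alpha_a\text{ and }J_{aa'}\text{ vary by }O(Nh^{-45}),\qquad\beta_a\text{ varies by }O(Nh^{-6}).
\end{equation}

\emph{Step 3: conditioning.} This step follows~\cite{Mon,RT}. Let $Y$ be uniform in $\F_1$, and let $m=\lceil H/4\rceil$. For any $a,b_1,\dots,b_m\in\Omega$, the chain rule for mutual information gives
\[
\sum_{i=1}^m\mathrm I(\xi_a;\xi_{b_i}\mid\xi_{b_1},\dots,\xi_{b_{i-1}})\le1.
\]
Sum over $a$ and average over independent uniform $b_1,\dots,b_m$. We obtain a set $T$ of fewer than $m$ points such that $\sum_{a,b}\mathrm I(\xi_a;\xi_b\mid\xi_T)\le N^2/m$.

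By Pinsker's inequality, the squared covariance of two $\{0,1\}$-valued variables is at most their mutual information. So, with probability at least $1/2$, the covariance matrix of $\xi$ given $\xi_T$ has squared Frobenius norm at most $2N^2/m\le64k^{1+3\eta}$. The values of $\xi_T$ taken by fewer than $e^{H/2}$ members of $\F_1$ have total probability at most $2^{H/4}e^{-H/2}<1/2$. Fixing a suitable value of $\xi_T$ therefore gives a family $\F\subset\F_1$ that satisfies~(i) and has $\log|\F|\ge k^{1-\eta}/4$.

From now on $Y$ is uniform in $\F$. A Bernoulli variable of variance $v$ has entropy at most $2\sqrt v$, so $\log|\F|\le2\sum_a\sqrt{\Sigma_{aa}}$. The points with $\Sigma_{aa}<1/K$ contribute at most $4k^{1-3\eta/2}$ to the right-hand side, and each other point contributes at most $1$. This proves~(ii).

\emph{Step 4: proof of~(iii).} Let $\bar J=\E J$. By~\eqref{eq:identity} and~\eqref{eq:osc}, the quantity $\sum_{a'\in B_a}\bar J_{aa'}\xi_{a'}$ varies by $O(Nh^{-6})$ on $\F$. Taking its covariance with $\xi_a$ and summing over $a$ gives
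\[
\sum_a\sum_{a'\in B_a}\bar J_{aa'}\Sigma_{aa'}=O(N^2h^{-6}).
\]
The entries $\bar J_{aa'}$ with $a'\notin B_a$ lie in $[0,Nh^{-20}]$ and have sum at most $hN^2$. Also $\|\Sigma\|_F^2\le Kk\le hN$. By Cauchy--Schwarz, these entries contribute at most $N^2h^{-9}$ in absolute value to $\tr(\Sigma\bar J)$. Thus $\tr(\Sigma\bar J)=O(N^2h^{-6})$.

On the other hand, $J=\sum_{d\in D_0}A_d\xi\xi^TA_d$, and $\E\xi\xi^T-\Sigma$ is positive semidefinite. Hence
\[
\sum_{d\in D_0}\|\Sigma^{1/2}A_d\Sigma^{1/2}\|_F^2=\sum_{d\in D_0}\tr(\Sigma A_d\Sigma A_d)\le\tr(\Sigma\bar J)=O(N^2h^{-6}).
\]
It follows that $\|\Sigma^{1/2}A_d\Sigma^{1/2}\|_F\le1/h$ for all but at most $2N^2/h\le k^{2-1/200}$ values $d\in D$. The columns of $\Sigma^{1/2}$ have norm at most one. So for these $d$ every entry of $\Sigma A_d\Sigma$ has absolute value at most $1/h\le k^{-1/200}$.
\end{proof}

Fix such a family $\F$. Call $X\subset\Omega$ \emph{$L$-uncertain} if $|X|\ge k/L$ and $\Sigma_{aa}\ge1/L$ for all $a\in X$. Put
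\[
\gamma=1000+49\binom{2n+2}{2}.
\]
The next lemma converts the cancellation in~(iii) into an exact coincidence of distances. Its shrinking step is a standard way to find a complete bipartite subgraph in a dense point--hyperplane incidence graph; compare~\cite{AS}.

\begin{lemma}\label{lem:exchange}
Let $K\le L\le k^{1/\gamma}$ and let $X$ be $L$-uncertain. There are subsets $X_1,X_2\subset X$ of size at least $k/L^\gamma$, an injection $\phi\colon X_1\to\Omega$, and a map $\psi\colon X_2\to\Omega$ such that
\begin{equation}\label{eq:cross}
\|a-b\|=\|\phi(a)-\psi(b)\|\qquad\text{for all }a\in X_1,\ b\in X_2.
\end{equation}
Moreover, $\phi$ has no fixed point, $\phi(X_1)$ is $L^\gamma$-uncertain, and $X_2\cup\psi(X_2)$ lies in a single realization.
\end{lemma}

\begin{proof}
Since $k$ is large, so is $L$. We have $\Pr(a\in Y)\ge\Sigma_{aa}\ge1/L$ for $a\in X$, so some realization contains at least $k/L^2$ points of $X$. Hence at least $k^2/(3L^4)$ elements of $D$ are distances in $X$. Discard those that are exceptional in Lemma~\ref{lem:cov}(iii), and those attained by more than $L^7$ ordered pairs in $\Omega$. Each of these two classes has at most $k^2/L^5$ elements, so at least $k^2/L^5$ distances remain.

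For each remaining $d$, choose $a,b\in X$ at distance $d$. Then
\[
\sum_{\|a'-b'\|=d}\Sigma_{aa'}\Sigma_{bb'}=(\Sigma A_d\Sigma)_{ab}\le L^{-5}.
\]
The sum has at most $L^7$ terms, and the term $(a',b')=(a,b)$ is at least $L^{-2}$. So some term is at most $-L^{-10}$. The entries of $\Sigma$ lie in $[-1,1]$. After interchanging $(a,a')$ and $(b,b')$ if necessary, we obtain a quadruple with
\begin{equation}\label{eq:quad}
a,b\in X,\qquad\|a-b\|=\|a'-b'\|=d,\qquad\Sigma_{aa'}\le-L^{-10},\qquad\Sigma_{bb'}\ge L^{-10}.
\end{equation}
Keep one quadruple for each $d$. Because the values of $d$ are distinct, a given point occupies a given position in at most $N\le Lk$ quadruples.

Regard each quadruple as an edge from the left vertex $(a,a')$ to the right vertex $(b,b')$. This bipartite graph has at least $k^2/L^5$ edges. By Lemma~\ref{lem:cov}(i), it has at most $L^{21}k$ vertices on each side. The left vertices of degree at least $k/L^{27}$ therefore carry at least $k^2/(2L^5)$ edges. Among them choose a maximal set $Q$ in which the first coordinates are distinct and the second coordinates are distinct. Maximality gives $2Lk|Q|\ge k^2/(2L^5)$, so $|Q|\ge k/L^7$.

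Call a right vertex $(b,b')$ \emph{popular} if it has at least $|Q|/L^{49}$ neighbors in $Q$. The polynomial
\[
F_{b,b'}(a,a')=\|a-b\|^2-\|a'-b'\|^2
\]
vanishes on these neighbors. If, for some popular vertex, it does not vanish on all of $Q$, replace $Q$ by the set of these neighbors, and repeat with the new $Q$. Each replacement enlarges the space of polynomials of degree at most two on $\R^{2n}$ that vanish on $Q$. Hence there are at most $\binom{2n+2}2$ replacements. At the end $|Q|\ge k/L^{\gamma-993}$, and $F_{b,b'}$ vanishes on $Q$ for every popular $(b,b')$.

Let $\phi\colon X_1\to\Omega$ be the injection whose graph is $Q$. It has no fixed point, since $\Sigma_{a\phi(a)}<0$. Cauchy--Schwarz and~\eqref{eq:quad} give $\Sigma_{\phi(a)\phi(a)}\ge L^{-20}$, so $\phi(X_1)$ is $L^\gamma$-uncertain.

At least $|Q|k/L^{27}$ edges leave $Q$, and at most $|Q|k/L^{28}$ of them end at unpopular vertices. Hence the popular vertices have at least $|Q|/L^{29}$ distinct first coordinates $b$. For each such $b$, choose a popular vertex $(b,\psi(b))$. By~\eqref{eq:quad},
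\[
\Pr\bigl(b\in Y\text{ and }\psi(b)\in Y\bigr)\ge\Sigma_{b\psi(b)}\ge L^{-10}.
\]
So a single realization contains both $b$ and $\psi(b)$ for at least $|Q|/L^{39}\geq k/L^\gamma$ values of $b$. Let $X_2$ be the set of these values. Then~\eqref{eq:cross} holds because $F_{b,\psi(b)}$ vanishes on $Q$.
\end{proof}

We now use the geometry of $\R^n$, through the classical light-cone model. For $a\in\R^n$, put $\hat a=(1,a,\|a\|^2)$. Equip $\R^{n+2}$ with the bilinear form
\[
[v,w]=v_0w_{n+1}+v_{n+1}w_0-2\sum_{i=1}^nv_iw_i,
\]
which has signature $(1,n+1)$. Then $[\hat a,\hat b]=\|a-b\|^2$, and a vector $v$ has the form $\hat a$ exactly when $v_0=1$ and $[v,v]=0$. For $X\subset\R^n$, let $V(X)$ be the linear span of $\{\hat a:a\in X\}$. Let $I(X)$ be the space of polynomials of degree at most four that vanish on $X$.

\begin{lemma}\label{lem:rigid}
Let $X_1,X_2\subset X\subset\R^n$ satisfy $I(X_1)=I(X_2)=I(X)$ and $|X_2|\ge3$. Let $\phi\colon X_1\to\R^n$ and $\psi\colon X_2\to\R^n$ satisfy~\eqref{eq:cross}, and suppose that $X_2\cup\psi(X_2)$ has distinct pairwise distances. If $\dim V(\phi(X_1))\le\dim V(X)$, then $\phi$ is the identity on $X_1$.
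\end{lemma}

\begin{proof}
A linear functional evaluated at $\hat a$ is a polynomial of degree at most two in $a$. Hence $V(X_1)=V(X_2)=V(X)$; call this space $V$. For distinct $a,b\in X$, the vector $w=\hat a+\hat b\in V$ has $[w,w]>0$, so the form is negative definite on its orthogonal complement. It follows that the form is non-degenerate on $V$.

Let $W$ be the span of the vectors $(\hat a,\widehat{\phi(a)})$ for $a\in X_1$. By~\eqref{eq:cross},
\begin{equation}\label{eq:bilinear}
[v,\hat b]=[v',\widehat{\psi(b)}]\qquad\text{for all }(v,v')\in W,\ b\in X_2.
\end{equation}
If $v'=0$, then $v$ is orthogonal to $V$, and so $v=0$. Thus $\dim W=\dim V(\phi(X_1))\le\dim V$. The first projection maps $W$ onto $V$, so it is an isomorphism. Consequently there is a linear map $g$ on $\R^{n+2}$ such that $W=\{(v,gv):v\in V\}$.

The polynomials $(g\hat a)_0-1$ and $[g\hat a,g\hat a]$ have degree at most four in $a$ and vanish on $X_1$. They therefore vanish on $X_2$. So for each $b\in X_2$ there is a point $b^*\in\R^n$ with $g\hat b=\widehat{b^*}$. Taking $v=\hat b$ in~\eqref{eq:bilinear} gives $\|b^*-\psi(b)\|^2=0$. Hence $g\hat b=\widehat{\psi(b)}$ for all $b\in X_2$.

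Now~\eqref{eq:bilinear} shows that $\psi$ preserves distances on $X_2$. Since the distances in $X_2\cup\psi(X_2)$ are distinct, $\psi$ maps every pair in $X_2$ to itself. As $|X_2|\ge3$, it is the identity. Thus $g$ is the identity on $V(X_2)=V$, and $\phi$ is the identity on $X_1$.
\end{proof}

To finish, we use the last two lemmas to increase $\dim V(X)$ more often than is possible. Put $m=\binom{n+4}4$, and define
\[
\Gamma_{n+3}=1,\qquad\Gamma_j=\gamma\,\Gamma_{j+1}^m\quad(0\le j\le n+2),\qquad\eta=\frac1{10\,\Gamma_0\Gamma_1\cdots\Gamma_{n+2}}.
\]
Then $\exp(-n^{O(n)})\le\eta\le10^{-3}$ and $K^{\Gamma_0\cdots\Gamma_{n+2}}=\sqrt k$.

For $\Gamma\geq 1$, call $X$ \emph{$(L,\Gamma)$-stable} if it is $L$-uncertain and $I(X')=I(X)$ for every $X'\subset X$ of size at least $k/L^\Gamma$. An $L$-uncertain set that is not $(L,\Gamma)$-stable has an $L^\Gamma$-uncertain subset with a strictly larger space $I$. Since $\dim I\le m$, every $L$-uncertain set contains an $(L',\Gamma)$-stable subset for some $L'$ with $L\le L'\le L^{\Gamma^m}$.

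We construct $(L_j,\Gamma_j)$-stable sets $X^{(j)}$ for $1\le j\le n+3$, with
\[
K\le L_j\le K^{\Gamma_0\cdots\Gamma_{j-1}}.
\]
The set $X^{(1)}$ exists by Lemma~\ref{lem:cov}(ii). Suppose that $X^{(j)}$ is given, with $j\le n+2$. Since $L_j^\gamma\le L_j^{\Gamma_j}\le\sqrt k$, Lemma~\ref{lem:exchange} applies and gives $X_1,X_2,\phi,\psi$. The set $\phi(X_1)$ is $L_j^\gamma$-uncertain. It therefore contains an $(L_{j+1},\Gamma_{j+1})$-stable set $X^{(j+1)}$ with
\[
K\le L_{j+1}\le L_j^{\gamma\Gamma_{j+1}^m}=L_j^{\Gamma_j}.
\]

The subsets $\phi^{-1}(X^{(j+1)})$ and $X_2$ of $X^{(j)}$ both have at least $k/L_j^{\Gamma_j}\ge\sqrt k$ points. By stability, both have the same space $I$ as $X^{(j)}$. Since $\phi$ has no fixed point, Lemma~\ref{lem:rigid}, applied to these two subsets, gives
\[
\dim V(X^{(j+1)})>\dim V(X^{(j)}).
\]
Hence $\dim V(X^{(n+3)})\ge n+3$, which is impossible in $\R^{n+2}$. This proves Proposition~\ref{prop:inside}. \qed

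\section{Lower bounds for binary signals}\label{sec:binary}

We give two constructions that limit possible extensions of Theorem~\ref{thm:main}. Both use the fact that the second moment of a binary signal with $k\ge2$ is determined by the multiset of types of its pairs.

\subsection{Supports with collisions}

A pigeonhole argument shows that the collision-free hypothesis cannot be removed.

\begin{proposition}
Fix $n\ge5$. As $k\to\infty$, there are at least $k^{(n/2-2-o(1))k}$ orbits of binary $k$-sparse $\delta$-functions, supported on a sphere in $\R^n$, that share one second moment.
\end{proposition}

\begin{proof}
Let $L=\lfloor\sqrt{k/\log k}\rfloor$. Some sphere centered at the origin contains a set $P$ of at least $L^{n-2}/n$ points of $\{1,\dots,L\}^n$. The number of $k$-element subsets of $P$ is at least $(|P|/k)^k\ge k^{(n/2-2-o(1))k}$. All inner products lie in $\{1,\dots,nL^2\}$, so these subsets have at most $(k^2)^{nL^2}\le e^{2nk}$ different second moments. An orthogonal image of a set is determined by the images of at most $n$ of its points, so each orbit contains at most $|P|^n$ of the subsets. Dividing gives the claim.
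\end{proof}

\subsection{Collision-free supports}

\begin{proposition}\label{prop:lower}
Let $n\ge5$ and $k\ge n$. There are at least $(k-n+4)^{n-4}$ orbits of binary $k$-sparse $\delta$-functions on $\R^n$ with collision-free supports that share one second moment.
\end{proposition}

\begin{proof}
Put $m=n-4$, $r=k-m$ and $\omega=e^{2\pi i/r}$, and identify $\R^n$ with $\mathbb C\times\mathbb C\times\R^m$. For $j\in\Z_r$, let $u_j=(\omega^j,\zeta_j,0)$, where the unit complex numbers $\zeta_j$ are chosen so that the $\binom r2$ inner products $u_j\cdot u_{j'}$ are distinct. A generic choice works, because the functions $\operatorname{Re}(\zeta_j\bar\zeta_{j'})$, $j<j'$, and the constant function are linearly independent.

For each $s\in\Z_r^m$, choose $y_1,\dots,y_m\in\R^m$ so that the vectors
\[
v_\ell=(m^{-1}e^{i}\omega^{s_\ell},\,0,\,y_\ell),\qquad1\le\ell\le m,
\]
have Gram matrix $\operatorname{diag}(3,4,\dots,m+2)$. This is possible because the Gram matrix of their first components has operator norm at most one. Let $S(s)$ consist of all the $u_j$ and $v_\ell$. We have
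\begin{equation}\label{eq:cos}
v_\ell\cdot u_j=m^{-1}\cos\bigl(1+2\pi(s_\ell-j)/r\bigr).
\end{equation}
As $j$ varies, these numbers are distinct, because $\pi$ is irrational, and they form a set that does not depend on $s$. Since $\|u_j\|^2=2$, the sets $S(s)$ are collision-free and have the same types.

An orthogonal map from $S(s)$ to $S(s')$ permutes the $u_j$. It fixes each of them, since their inner products are distinct and $r\ge3$. It also sends each $v_\ell$ to the point of $S(s')$ with the same magnitude. Then~\eqref{eq:cos} forces $s=s'$, so we have $r^m$ distinct orbits.
\end{proof}

\begin{remark}
There is a large gap between Proposition~\ref{prop:lower} and Theorem~\ref{thm:main}. We do not know whether, in each fixed dimension, the number of solutions of a collision-free instance is bounded by a polynomial in $k$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{SSL}
S.~S. Skiena, W.~D. Smith, P.~Lemke, Reconstructing sets from interpoint distances, in: Proceedings of the Sixth Annual Symposium on Computational Geometry, 1990, pp.~332--339.

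\bibitem{LSS}
P.~Lemke, S.~S. Skiena, W.~D. Smith, Reconstructing sets from interpoint distances, in: Discrete and Computational Geometry: The Goodman--Pollack Festschrift, Springer, 2003, pp.~597--631.

\bibitem{BKKMS}
T.~Bendory, Y.~Khoo, J.~Kileel, O.~Mickelin, A.~Singer, Autocorrelation analysis for cryo-EM with sparsity constraints: improved sample complexity and projection-based algorithms, Proc. Natl. Acad. Sci. USA 120 (2023) e2216507120.

\bibitem{BEM}
T.~Bendory, D.~Edidin, O.~Mickelin, The beltway problem over orthogonal groups, arXiv:2402.03787 (2024).

\bibitem{BK}
M.~Boutin, G.~Kemper, On reconstructing $n$-point configurations from the distribution of distances or areas, Adv. in Appl. Math. 32 (2004) 709--735.

\bibitem{GTT}
S.~J. Gortler, L.~Theran, D.~P. Thurston, Generic unlabeled global rigidity, arXiv:1806.08688 (2018).

\bibitem{ES}
D.~Edidin, A.~Suresh, Euclidean distance geometry and the orthogonal beltway problem, arXiv:2604.26030 (2026).

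\bibitem{BMS}
J.~Balogh, R.~Morris, W.~Samotij, Independent sets in hypergraphs, J. Amer. Math. Soc. 28 (2015) 669--709.

\bibitem{ST}
D.~Saxton, A.~Thomason, Hypergraph containers, Invent. Math. 201 (2015) 925--992.

\bibitem{KLRS}
Y.~Kohayakawa, S.~J. Lee, V.~R\"odl, W.~Samotij, The number of Sidon sets and the maximum size of Sidon sets contained in a sparse random set of integers, Random Structures Algorithms 46 (2015) 1--25.

\bibitem{Mon}
A.~Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. 19 (2008) 385--403.

\bibitem{RT}
P.~Raghavendra, N.~Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: Proceedings of the Twenty-Third ACM--SIAM Symposium on Discrete Algorithms, 2012, pp.~373--387.

\bibitem{BMSsurvey}
J.~Balogh, R.~Morris, W.~Samotij, The method of hypergraph containers, in: Proceedings of the International Congress of Mathematicians, Rio de Janeiro, 2018; arXiv:1801.04584.

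\bibitem{McD}
C.~McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics 1989, Cambridge University Press, 1989, pp.~148--188.

\bibitem{AS}
R.~Apfelbaum, M.~Sharir, Large complete bipartite subgraphs in incidence graphs of points and hyperplanes, SIAM J. Discrete Math. 21 (2007) 707--725.

\end{thebibliography}

\end{document}
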